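\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\up}[1]{\lceil #1\rceil_t}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Cost of Source-Channel Separation under Distortion versus Outage: An Iterated-Logarithm Law for Discrete Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sending a finite-alphabet memoryless source over a possibly non-ergodic channel under the distortion versus outage metric. Liang, Goldsmith and Effros proved that separate source and channel coding is optimal for this problem as the blocklength $n$ tends to infinity. We determine what separation costs at large finite $n$, and how the cost falls when the interface between the two coders offers $K$ rates in place of one. Separation is enforced by randomly relabeling indices of the same rate, and distortion levels are kept away from the ends of the rate-distortion curve. For an arbitrary channel and every $K$, we express the best outage probabilities of separate and joint coding through the error function of the channel, to within $O(\log n/n)$ in rate and $O(1/n)$ in probability.

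Two sharp laws follow for sources of positive dispersion. On smooth composite discrete memoryless channels, at almost every outage level, joint coding comes within $O(\log n/n)$ of the limiting distortion. A fixed number $K$ of rates loses an explicit constant times $(\log^{(K)}n/n)^{1/2}$, where $\log^{(K)}$ is the $K$-fold logarithm, and the loss is $o(n^{-1/2})$ exactly when $K-\log^*n\to\infty$. With no assumption on the channel, the loss averaged over the outage level obeys the same law in the worst case: we find its supremum over all channels up to a factor $1+o(1)$ whenever $K=o(\sqrt n/\log n)$.
\end{abstract}

\section{Introduction}

A delay-limited wireless link often sees a single fading state for the whole of a transmission. If the transmitter does not know that state, a fixed code will fail in some states however long its blocks are. Such a link is described by a {\em composite channel}, and a natural end-to-end metric for it is the {\em distortion versus outage}: the smallest distortion $D_q$ that can be guaranteed outside an event of probability $q$.

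Liang, Goldsmith and Effros \cite[Theorem 2]{LGE} established source-channel separation for this metric. For a discrete memoryless source with rate-distortion function $R(D)$, and a channel with capacity versus outage $C_q$, separate codes achieve distortion $D$ if $R(D)<C_q$, and no joint code does so if $R(D)>C_q$. Their theorem is a statement about the limit of infinite blocklength, and gives no bound on what separation loses before that limit. They also proposed comparing schemes by the complexity of the {\em interface} between the source and channel coders, and illustrated this with examples under expected distortion.

Other separation results for general channels are likewise of first order. Vembu, Verd\'u and Steinberg \cite{VVS} and Han \cite{Han} treat lossless transmission, and Elkayam and Feder \cite{EF} treat lossy transmission. General one-shot bounds are available \cite{KV13,LA}, and for memoryless channels much more is known. Wang, Ingber and Kochman \cite{WIK} and Kostina and Verd\'u \cite{KV13} showed that joint coding approaches its limit at speed $n^{-1/2}$, with a coefficient given by the sum of the source and channel dispersions. Separation has the same speed with a larger coefficient. Recent work sharpens the remainder, and makes the approximation uniform over block erasure channels \cite{MVD,Mahmood}. For channel coding alone, second-order results exist for mixed channels \cite{YHN}, and Yang, Durisi, Koch and Polyanskiy \cite{YDKP} proved that smooth quasi-static fading channels have zero dispersion. Under expected distortion on a memoryless channel, separation is known to converge at speed $O(\sqrt{\log n/n})$; see \cite{KOP}.

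Between separate and joint coding lie schemes that sort source descriptions into classes and protect each class differently. They go back to Csisz\'ar \cite{Csiszar}, and \cite{WIK} uses polynomially many classes. Bocharova et al.\ \cite{Bocharova} studied random-coding exponents with a fixed number of classes. We take the number $K$ of classes as the measure of interface complexity.

In this work we replace the limit theorem of \cite{LGE} by a quantitative one and solve the resulting tradeoff. The source is memoryless with finite alphabets, and distortion levels lie in a compact interval strictly between the ends of its rate-distortion curve. Let $\sigma^2$ be the source dispersion and $\lambda=-R'(D)$. There are three results.
\begin{enumerate}
\item For every channel and every $K$, the optimal outage probability is determined by the error function of the channel, up to $O(\log n/n)$ in rate and $O(1/n)$ in probability. The constants do not depend on the channel (Theorem~\ref{thm:main}). This contains \cite[Theorem 2]{LGE} at these distortion levels.
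\item Suppose $\sigma>0$ and the channel is {\em regular} at $q$, meaning that its error function is locally linear in the sense of Definition~\ref{def:regular}. Joint coding then achieves $D_q+O(\log n/n)$, so the source dispersion disappears. The best distortion with a fixed number $K$ of classes is
\[
D_q+\frac{\sigma}{\lambda}\sqrt{\frac{\log^{(K)}n}{n}}+o(n^{-1/2}).
\]
We also cover $K$ growing with $n$ at any speed (Theorem~\ref{thm:regular}). Smooth composite discrete memoryless channels (DMCs) are regular at almost every $q$ (Theorem~\ref{thm:smooth}).
\item Averaged over $q$, the loss on an arbitrary channel is never of larger order. If $\sigma$ does not vanish identically and $K=o(\sqrt n/\log n)$, we obtain the worst case over all channels with its exact constant (Theorem~\ref{thm:worst}).
\end{enumerate}
To our knowledge, matching bounds on the cost of separation at a fixed outage probability were not previously known for composite channels, even for $K=1$.

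Several ingredients come from earlier work. Defining separation through a random relabeling is due to \cite{WIK}, for one class. Turning a joint code into a channel code by drawing codewords from the source is the idea of Agarwal, Sahai and Mitter \cite{ASM}. Our covering estimate is a variant of \cite[Lemma 2]{KV12}. Nested logarithms arise through a similar recursion in the achievability bounds of Yavas, Kostina and Effros \cite{YKE} for feedback codes with few decoding times. The analysis for large $K$ uses companding from quantization theory \cite{GN}.

Section~\ref{sec:metrics} sets up the performance metrics, and Section~\ref{sec:interface} defines the $K$-rate interface. Section~\ref{sec:main} proves the separation theorem for arbitrary channels. Section~\ref{sec:tradeoff} derives the tradeoff between interface complexity and distortion, and Section~\ref{sec:con} concludes. Supporting estimates are proved in the appendices.

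\section{Performance Metrics at Finite Blocklength}
\label{sec:metrics}

Logarithms are natural. We write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, and $\log^*x=\min\{k\ge0:\log^{(k)}x\le1\}$. The symbol $G$ denotes a standard normal variable, with density $\varphi$ and tail function $Q$. We abbreviate $\E[Y\boldsymbol 1_A]$ to $\E[Y;A]$, and put
\[
\eta_n=\frac{\log n}{n},\qquad a_n=2\sqrt{\log n},\qquad\text{so that } Q(a_n)\le n^{-2}.
\]

\subsection{Background: Channel Metrics}

A channel is a sequence $\bW=\{W^n\}$ of Markov kernels. The kernel $W^n$ maps an input $X^n$ to an output $Z^n$ and is the resource available for $n$ source symbols. The input and output spaces are arbitrary, so bandwidth expansion and per-codeword cost constraints are included. For a composite channel with state $S$ known at the receiver, $Z^n=(S,Y^n)$.

For real $r$, let $e_n(r)$ be the infimum of the average error probability over codes for $W^n$ with $\lceil e^{nr}\rceil$ equiprobable messages. We call $e_n$ the {\em error function}. It is nondecreasing, since the worst messages of a code can be discarded. The capacity versus outage used in \cite{LGE} coincides with the $q$-capacity of \cite{VH},
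\begin{equation}
C_q=\sup\{r:\limsup_{n\to\infty}e_n(r)\le q\}.\label{eq:Cq}
\end{equation}

\subsection{Background: Source Metrics}

The source is i.i.d.\ with a distribution $P$ of full support on a finite alphabet. The reproduction alphabet is finite, the distortion $d(v,\hat v)$ is finite and nonnegative, and $d(v^n,\hat v^n)=\frac1n\sum_i d(v_i,\hat v_i)$. Let $D_{\min}=\E\min_{\hat v}d(V,\hat v)$ and $D_{\max}=\min_{\hat v}\E d(V,\hat v)$. Throughout we fix a compact interval $\cD\subset(D_{\min},D_{\max})$ of positive length $|\cD|$.

Unless stated otherwise, constants $c$, constants in $O(\cdot)$ and the threshold for ``large $n$'' depend only on $P$, $d$ and $\cD$. The value of $c$ may change from line to line.

We use the following standard facts \cite[Sec.~2.5]{Berger}; see also \cite[Sec.~II]{KV13}. On $(D_{\min},D_{\max})$ the function $R$ is positive, convex and differentiable, and $\lambda(D)=-R'(D)>0$. Let $\pi_D(\hat v|v)$ be an optimal test channel with output distribution $\nu_D$, and define the tilted information
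\[
\jmath_D(v)=-\log\sum_{\hat v}\nu_D(\hat v)e^{\lambda(D)[D-d(v,\hat v)]}.
\]
Then $\pi_D$ has mean distortion $D$, $\E\jmath_D(V)=R(D)$, and
\begin{align}
&\pi_D(\hat v|v)=\nu_D(\hat v)\,e^{\jmath_D(v)+\lambda(D)[D-d(v,\hat v)]},\label{eq:test}\\
&\sum_vP(v)\,e^{\jmath_D(v)+\lambda(D)[D-d(v,\hat v)]}\le1\quad\text{for every }\hat v.\label{eq:dual}
\end{align}
The source dispersion is $\sigma^2(D)=\Var\jmath_D(V)$. We do not assume that $\pi_D$ is unique. The next two lemmas are proved in Appendix~\ref{app:source}.

\begin{lemma}\label{lem:lip}
The function $\jmath_D$ does not depend on the choice of $\pi_D$. The functions $\lambda$ and $\sigma$ are Lipschitz on $\cD$.
\end{lemma}

\begin{lemma}\label{lem:source}
Let $D\in\cD$, let $n$ be large, and put $J=\sum_{i=1}^n\jmath_D(V_i)$. Then $|J|\le cn$, and the following hold.
\begin{enumerate}
\item[(a)] For every $\hat v^n$ and real $x$,
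\[
\Pr\{d(V^n,\hat v^n)\le D,\ J\ge x\}\le e^{-x},\qquad \Pr\{d(V^n,\hat v^n)\le D\}\le n^{-2}.
\]
\item[(b)] With probability at least $1-1/n$,
\[
\nu_D^n\{\hat v^n:d(V^n,\hat v^n)\le D\}\ge n^{-c}e^{-J}.
\]
\item[(c)] A standard normal $G$ can be generated from $V^n$ and independent randomness so that, with probability at least $1-1/n$,
\[
|J-nR(D)-\sigma(D)\sqrt n\,G|\le c\log n.
\]
\end{enumerate}
\end{lemma}

\subsection{End-to-End Distortion Metric}

A {\em joint code} has an encoder from $V^n$ to $X^n$, and a decoder that maps $Z^n$ to a reproduction $\hat V^n$ or declares an outage. The code {\em fails} at level $D$ if an outage is declared or if $d(V^n,\hat V^n)>D$. We call the second event an {\em undetected} failure. Let $\epsilon_\infty(n,D)$ be the infimum of the failure probability over joint codes.

In \cite{LGE} the probability of undetected failure must vanish. Our converse bounds do not need this requirement, and the codes that we construct satisfy it.

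\section{Source-Channel Separation with a $K$-Rate Interface}
\label{sec:interface}

Any encoder factors through a large enough index set, so the presence of an index does not make a scheme modular. Modularity means that the channel coder treats descriptions of the same length alike. Following \cite{WIK}, we enforce this by relabeling.

\begin{definition}\label{def:scheme}
A {\em $K$-rate separation scheme} has disjoint finite classes $\cM_1,\dots,\cM_K$, possibly empty, with union $\cM$, and a null symbol $0$. It consists of
\begin{itemize}
\item a source encoder, which maps $V^n$ to $U\in\cM\cup\{0\}$;
\item a channel encoder, which maps $\cM\cup\{0\}$ to channel inputs;
\item a channel decoder $\hat\phi$, which maps $Z^n$ to $\cM\cup\{0\}$;
\item a source decoder $\tilde\phi$, which maps $\cM$ to reproduction sequences.
\end{itemize}
A permutation $\Pi$ is drawn independently and uniformly among those that fix $0$ and preserve every class. The channel encoder is given $\Pi(U)$, and the receiver forms $\hat U=\Pi^{-1}(\hat\phi(Z^n))$. It declares an outage if $\hat U=0$, and otherwise outputs $\tilde\phi(\hat U)$.
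\end{definition}

The two coders therefore agree on the $K$ rates $\frac1n\log|\cM_k|$, and $K=1$ is classical separation with an outage indicator. The receiver is not told which class was sent. Let $\epsilon_K(n,D)$ be the infimum, over these schemes, of the failure probability averaged over $\Pi$. Clearly $\epsilon_1\ge\epsilon_2\ge\dots\ge\epsilon_\infty$. For $1\le K\le\infty$, the distortion versus outage at blocklength $n$ is
\[
D_{q,K}(n)=\inf\{D:\epsilon_K(n,D)\le q\}.
\]

By Lemma~\ref{lem:source}, a source block needs a rate of about $R(D)+\sigma(D)G/\sqrt n$. A $K$-rate scheme has to round this up to one of its rates. For levels $t=(t_1\le\dots\le t_K)$ and $g\le t_K$, let $\up g$ be the smallest level that is at least $g$. Define
\begin{equation}
\mu(t)=\E[\up G-G;\,G\le t_K],\qquad \Lambda(t,T)=\mu(t)+TQ(t_K),\qquad \Gamma_K(T)=\inf_t\Lambda(t,T),\label{eq:Gamma}
\end{equation}
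and $\Gamma_\infty=0$. Thus $\Gamma_K(T)$ is the least mean rounding loss when overflow costs $T$. Put $\gamma_K(n)=\Gamma_K(\sqrt n)$. The following lemma is proved in Appendix~\ref{app:gamma}.

\begin{lemma}\label{lem:gamma}
Let $K=K_n$ be positive integers, let $T=T_n=\Theta(\sqrt n)$, and put $N=K-\log^*n$. As $n\to\infty$, we have $\Gamma_K(T)\sim\gamma_K(n)$ and
\[
\Gamma_K(T)=\begin{cases}
\sqrt{\log^{(K)}n}+o(1),&\text{if }N\to-\infty,\\
\Theta(1),&\text{if }N\text{ is bounded},\\
(1+o(1))\sqrt{2\pi}/N,&\text{if }N\to+\infty.
\end{cases}
\]
The first case includes every fixed $K$.
\end{lemma}

\section{A Finite-Blocklength Separation Theorem for Arbitrary Channels}
\label{sec:main}

For real $r$ and $\tau\ge0$, define
\begin{align*}
\Psi_K(r,\tau)&=\inf_t\big\{\E[e_n(r+\tau\up G);\,G\le t_K]+Q(t_K)\big\},\\
\Psi_\infty(r,\tau)&=\E\,e_n(r+\tau G).
\end{align*}
These functions are nondecreasing in $r$ and nonincreasing in $K$. Moreover,
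\begin{equation}
\Psi_\infty\le\Psi_K\le\Psi_\infty+\frac1{K+1}.\label{eq:quantile}
\end{equation}
For the second inequality, let the levels cut the line into $K+1$ intervals of equal Gaussian probability, and put $s=\sum_{k=1}^Ke_n(r+\tau t_k)$. Then $\Psi_K\le(s+1)/(K+1)$ and $\Psi_\infty\ge s/(K+1)$.

\begin{theorem}\label{thm:main}
There are constants $c_0$ and $n_0$, depending only on $P$, $d$ and $\cD$, with the following property. For every channel, $n\ge n_0$, $1\le K\le\infty$ and $D\in\cD$, with $\tau=\sigma(D)/\sqrt n$,
\begin{equation}
\Psi_K(R(D)-c_0\eta_n,\tau)-\frac{c_0}n\le\epsilon_K(n,D)\le\Psi_K(R(D)+c_0\eta_n,\tau)+\frac{c_0}n.\label{eq:main}
\end{equation}
The upper bound is met by a scheme whose probability of undetected failure is at most $2/n$.
\end{theorem}

Neither half of the proof looks inside the channel. In the direct part we thin $K$ good channel codes at random until they can share one decoder. In the converse we extract channel codes from the given scheme. The usual normal approximation would leave an error of order $n^{-1/2}$ in probability, which would hide the behavior of joint codes in Section~\ref{sec:tradeoff}. For this reason we use the coupling in Lemma~\ref{lem:source}(c).

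\begin{IEEEproof}
Write $R=R(D)$, and let $G$ be as in Lemma~\ref{lem:source}(c).

{\em Achievability}: By \eqref{eq:quantile} and monotonicity in $K$, it suffices to treat $K\le n$. By Lemma~\ref{lem:source}(b) and (c), there is a constant $c_1$ such that, with probability at least $1-2/n$,
\begin{equation}
\nu_D^n\{\hat v^n:d(V^n,\hat v^n)\le D\}\ge n^{-c_1}e^{-n(R+\tau G)}.\label{eq:ball}
\end{equation}
Fix levels $t$, and set
\[
M_k=\lfloor n^{c_1+1}e^{n(R+\tau t_k)}\rfloor,\qquad r_k=R+\tau t_k+(c_1+4)\eta_n,\qquad M_k'=\lceil e^{nr_k}\rceil\ge n^3M_k.
\]

Give class $k$ a total of $M_k$ indices, with reproductions drawn independently from $\nu_D^n$. If $G\le t_K$, the source encoder takes the least $k$ with $t_k\ge G$ and outputs an index of that class whose reproduction is within distortion $D$. If there is none, or if $G>t_K$, it outputs $0$. When \eqref{eq:ball} holds and $G\le t_k$, the product of $M_k$ and the left side of \eqref{eq:ball} is at least $n-1$. The search then fails with probability at most $e^{-(n-1)}$. Hence $\Pr\{U=0\}\le Q(t_K)+3/n$.

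For each $k$, take a channel code with $M_k'$ messages and error probability at most $e_n(r_k)+1/n$. Give every $m\in\cM_k$ an independent uniform label in $\{1,\dots,M_k'\}$. To send $m$, use the codeword of code $k$ with that label. To send $0$, use a fixed input. The receiver runs all $K$ decoders and lists, for every $k$, the indices of $\cM_k$ whose label equals the output of decoder $k$. It outputs the listed index if there is exactly one, and $0$ otherwise.

The label of an index that was not sent is independent of $Z^n$. So a wrong index is listed with probability at most $\sum_kM_k/M_k'\le n^{-2}$. A transmitted index of class $k$ is missing from the list with probability at most $e_n(r_k)+1/n$. The ensemble failure probability is therefore at most
\[
\E\big[e_n\big(R+(c_1+4)\eta_n+\tau\up G\big);\,G\le t_K\big]+Q(t_K)+5/n.
\]
An undetected failure requires a wrong index on the list, so its ensemble probability is at most $n^{-2}$.

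Now fix the reproductions, the labels and the auxiliary randomness of the encoder so that
\[
\Pr\{\text{failure}\}+n\Pr\{\text{undetected failure}\}
\]
is at most its ensemble mean. This adds at most $1/n$ to the failure bound, and leaves an undetected failure probability of at most $2/n$. Choosing $t$ within $1/n$ of the infimum completes the direct part.

{\em Converse for $K>n$, including $K=\infty$}: Take any joint code. Partition the source sequences into the cells $\{m\le J<m+1\}$, with $m$ an integer. There are $O(n)$ nonempty cells, so those of probability below $n^{-2}$ have total probability $O(1/n)$.

Consider any other cell. Let $P_m$ be the conditional source distribution and $f_m$ the conditional failure probability. By Lemma~\ref{lem:source}(a),
\[
P_m\{v^n:d(v^n,\hat v^n)\le D\}\le n^2e^{-m}\quad\text{for every }\hat v^n.
\]
Draw $M=\lceil n^{-3}e^m\rceil$ sequences independently from $P_m$. Send message $i$ by applying the joint encoder to sequence $i$. Decode to the unique sequence within distortion $D$ of the output of the joint decoder, and decide arbitrarily if there is no such unique sequence. The other $M-1$ sequences are independent of that output. The mean error probability of this channel code is thus at most $f_m+(M-1)n^2e^{-m}\le f_m+1/n$, and so
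\[
f_m\ge e_n(m/n-3\eta_n)-1/n.
\]
Averaging over the cells and applying Lemma~\ref{lem:source}(c) gives the lower bound in \eqref{eq:main} for $K=\infty$. For finite $K>n$ it follows from $\epsilon_K\ge\epsilon_\infty$ and \eqref{eq:quantile}.

{\em Converse for $K\le n$}: If $\tau=0$, then $\Psi_K=\Psi_\infty$ and the previous case applies. Let $\tau>0$ and take a $K$-rate scheme. Since $\Psi_K$ is nonincreasing in $K$, we may delete empty classes and order the sizes as $1\le M_1\le\dots\le M_K$. A scheme with no nonempty class always fails.

We first bound the chance that a wrong index gives a good reproduction. The channel output depends on $\Pi$ only through $\Pi(U)$. Condition on $V^n$, $\Pi(U)$ and $\hat\phi(Z^n)$, and suppose that the last of these lies in $\cM_k\setminus\{\Pi(U)\}$. Then $\hat U$ is uniform on $\cM_k\setminus\{U\}$, which has at least $M_k/2$ elements. By Lemma~\ref{lem:source}(a),
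\begin{equation}
\Pr\{\text{success},\ \hat U\ne U\}\le\sum_k\sum_{m\in\cM_k}\frac2{M_k}\Pr\{d(V^n,\tilde\phi(m))\le D\}\le\frac2n.\label{eq:lucky}
\end{equation}

Next, let $E_k$ be the event that $U\in\cM_k$ and $d(V^n,\tilde\phi(U))\le D$. Lemma~\ref{lem:source}(a) and a union bound give
\[
\Pr\{E_k,\ J\ge\log M_k+2\log n\}\le n^{-2}.
\]
For a constant $c_2$, define $t_k$ by $R-c_2\eta_n+\tau t_k=\frac1n\log M_k$. If $c_2$ is large enough, Lemma~\ref{lem:source}(c) shows that, outside an event of probability $2/n$, each $E_k$ implies $G\le t_k$.

Given $(V^n,G)$ with $U\in\cM_k$, the index $\Pi(U)$ is uniform on $\cM_k$. So $\hat U=U$ has conditional probability at most $1-e_n(\frac1n\log M_k)$. Since $G\le t_k$ implies $\up G\le t_k$, we obtain
\[
\Pr\{\text{success},\ \hat U=U\}\le\E\big[1-e_n(R-c_2\eta_n+\tau\up G);\,G\le t_K\big]+\frac2n.
\]
The expectation is at most $1-\Psi_K(R-c_2\eta_n,\tau)$. Adding \eqref{eq:lucky} finishes the proof.
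\end{IEEEproof}

To recover \cite[Theorem 2]{LGE}, use the single level $t_1=a_n$ in the upper bound and discard the event $G<-a_n$ in the lower bound. This gives
\[
e_n(R(D)-c\sqrt{\eta_n})-\frac cn\le\epsilon_\infty(n,D)\le\epsilon_1(n,D)\le e_n(R(D)+c\sqrt{\eta_n})+\frac cn,
\]
and both parts of that theorem follow from \eqref{eq:Cq}.

Theorem~\ref{thm:main} also yields the dispersion formula of \cite{WIK,KV13}. If $R(D)=C$ and $e_n(C+x/\sqrt n)\to Q(-x/\sqrt{V_C})$ for all $x$, with $V_C>0$, then $\epsilon_\infty(n,D+y/\sqrt n)\to Q(\lambda y/\sqrt{V_C+\sigma^2})$.

\section{Interface Complexity versus Distortion}
\label{sec:tradeoff}

We use one observation twice in this section. Replacing every level $t_k$ by $\min\{t_k,a_n\}$ does not increase the cost of any $G\le a_n$. It therefore raises $\Lambda(t,T)$ by at most $Tn^{-2}$, and raises the expression minimized in $\Psi_K$ by at most $n^{-2}$. We call this operation {\em clipping}.

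\subsection{Regular Channels}

\begin{definition}\label{def:regular}
A channel is {\em regular at} $q\in(0,1)$, with slope $\kappa>0$, if there are constants $C$ and $c$ such that
\[
|e_n(r)-q-\kappa(r-C)|\le c\,[(r-C)^2+\eta_n]\quad\text{for all real }r\text{ and all }n\ge2.
\]
\end{definition}

In that case $C=C_q$. Since $e_n$ is bounded, the condition need only be checked for $r$ near $C$ and large $n$. It is a locally uniform form of the zero-dispersion property of \cite{YDKP}.

\begin{theorem}\label{thm:regular}
Let the channel be regular at $q$ with slope $\kappa$. Suppose $R(D_q)=C_q$ with $D_q\in(D_{\min},D_{\max})$ and $\sigma=\sigma(D_q)>0$. Put $\lambda=\lambda(D_q)$ and $T_n=(1-q)\sqrt n/(\kappa\sigma)$. Then, uniformly in $1\le K\le\infty$,
\begin{align}
\epsilon_K(n,D_q)&=q+\frac{\kappa\sigma}{\sqrt n}\,\Gamma_K(T_n)+O\Big(\frac{\log n}n\Big),\label{eq:epsreg}\\
D_{q,K}(n)&=D_q+\frac{\sigma}{\lambda\sqrt n}\,\Gamma_K(T_n)+O\Big(\frac{\log n}n\Big).\label{eq:Dreg}
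\end{align}
Here the constants may also depend on the channel and on $q$. In particular:
\begin{enumerate}
\item[(a)] Joint coding has $D_{q,\infty}(n)=D_q+O(\log n/n)$.
\item[(b)] For fixed finite $K$, $D_{q,K}(n)=D_q+(\sigma/\lambda)\sqrt{\log^{(K)}n/n}+o(n^{-1/2})$.
\item[(c)] The loss $D_{q,K_n}(n)-D_{q,\infty}(n)$ is $o(n^{-1/2})$ if and only if $K_n-\log^*n\to\infty$. It is $O(\log n/n)$ if and only if $K_n=\Omega(\sqrt n/\log n)$.
\end{enumerate}
\end{theorem}

The reason for (a) is a cancellation. A source block that needs a high rate is lost in a few more channel states, and a block that needs a low rate is lost in a few less. When the error function is linear, the two effects balance. Rounding the rate upward destroys this balance.

\begin{IEEEproof}
Choose $\cD$ with $D_q$ in its interior. Fix $b>0$ and let $|D-D_q|\le b\sqrt{\eta_n}$. Let $r$ be either of $R(D)\pm c_0\eta_n$, and let $\tau=\sigma(D)/\sqrt n$. By Lemma~\ref{lem:lip},
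\[
r-C_q=-\lambda(D-D_q)+O(\eta_n),\qquad \tau=(1+O(\sqrt{\eta_n}))\,\sigma/\sqrt n.
\]
By regularity, the function $u(x)=e_n(r+\tau x)$ satisfies, for all $x$,
\begin{equation}
u(x)=q-\kappa\lambda(D-D_q)+\kappa\tau x+O(\eta_n+x^2/n).\label{eq:u}
\end{equation}
Since $\E G=0$, we get $\Psi_\infty(r,\tau)=q-\kappa\lambda(D-D_q)+O(\eta_n)$.

For finite $K$, the difference $\Psi_K-\Psi_\infty$ is the infimum over $t$ of
\[
\Delta(t)=\E[u(\up G)-u(G);\,G\le t_K]+\E[1-u(G);\,G>t_K].
\]
Suppose $t_K\le a_n$. Then $\up G^2\le a_n^2+G^2$ on $\{G\le t_K\}$, so by \eqref{eq:u} the first term is $\kappa\tau\mu(t)+O(\eta_n)$. Also $u(G)=q+O(\sqrt{\eta_n})$ when $|G|\le a_n$, so the second term is $(1-q+O(\sqrt{\eta_n}))Q(t_K)+O(n^{-2})$. Therefore
\[
\Delta(t)=(1+O(\sqrt{\eta_n}))\frac{\kappa\sigma}{\sqrt n}\Lambda(t,T_n)+O(\eta_n),
\]
uniformly in $K$ and $t$.

By clipping, the restriction $t_K\le a_n$ changes the infimum of each side by $O(n^{-2})$. The single level $a_n$ shows that $\Gamma_K(T_n)\le\Gamma_1(T_n)=O(\sqrt{\log n})$, so the relative error above contributes only $O(\eta_n)$. Theorem~\ref{thm:main} now gives
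\begin{equation}
\epsilon_K(n,D)=q-\kappa\lambda(D-D_q)+\frac{\kappa\sigma}{\sqrt n}\Gamma_K(T_n)+O(\eta_n).\label{eq:local}
\end{equation}
Setting $D=D_q$ proves \eqref{eq:epsreg}.

Let $D^*=D_q+\sigma\Gamma_K(T_n)/(\lambda\sqrt n)$, and take $b$ so large that $D^*-D_q\le(b-1)\sqrt{\eta_n}$ for all $K$. For a large constant $c$, \eqref{eq:local} is above $q$ at $D^*-c\eta_n$ and below $q$ at $D^*+c\eta_n$. As $\epsilon_K(n,D)$ is nonincreasing in $D$, this proves \eqref{eq:Dreg}. Parts (a)--(c) follow from Lemma~\ref{lem:gamma}, applied along subsequences for (c).
\end{IEEEproof}

\subsection{Smooth Composite Channels}

We next show that regularity is typical for a large class of channels with a continuous state.

\begin{definition}\label{def:smooth}
Consider DMCs $W_s$ on common finite alphabets, indexed by $s$ in an open set $\mathcal S$ of a Euclidean space. The state $S$ is fixed for $n$ uses and is known only at the receiver. This composite DMC is {\em smooth} if
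\begin{itemize}
\item the entries of $W_s$ are positive and infinitely differentiable in $s$;
\item $S$ has an infinitely differentiable density with compact support in $\mathcal S$;
\item $W_S$ has positive capacity almost surely;
\item for every input distribution $p$, $\nabla_sI(p,W_s)\ne0$ wherever $I(p,W_s)>0$.
\end{itemize}
\end{definition}

Mutual information is convex in the channel matrix and vanishes when all rows are equal. So the last condition is automatic when $s$ is the matrix itself and ranges over all positive stochastic matrices. For the same reason it holds for the $m$-ary symmetric channels
\begin{equation}
W_s(y|x)=s\boldsymbol 1\{y=x\}+(1-s)/m,\qquad 0<s<1.\label{eq:sym}
\end{equation}

\begin{theorem}\label{thm:smooth}
A smooth composite DMC is regular at Lebesgue-almost every $q\in(0,1)$. Suppose in addition that one input distribution achieves capacity in every state, and let $F$ be the distribution function of the capacity of $W_S$. Then the channel is regular at $q=F(C)$, with slope $F'(C)$ and $C_q=C$, for every $C>0$ with $F'(C)>0$.
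\end{theorem}

The proof is in Appendix~\ref{app:smooth}.

\subsection{The Worst Case over All Channels}

We now drop all assumptions on the channel and measure the loss by the area between the separate and joint performance curves,
\[
A_K(n,\bW)=\int_{\cD}[\epsilon_K(n,D)-\epsilon_\infty(n,D)]\,dD.
\]
Let $[x]_{\cD}$ be the point of $\cD$ nearest to $x$. By Fubini's theorem,
\[
A_K(n,\bW)=\int_0^1\big([D_{q,K}(n)]_{\cD}-[D_{q,\infty}(n)]_{\cD}\big)\,dq.
\]
So $A_K$ is the distortion lost to separation within $\cD$, averaged over the outage level.

\begin{theorem}\label{thm:worst}
Let $\rho=\max_{D\in\cD}\sigma(D)/\lambda(D)$, and suppose $\rho>0$. For every channel, every finite $K$ and large $n$,
\begin{equation}
A_K(n,\bW)\le\frac\rho{\sqrt n}\,\Gamma_K\Big(\frac{|\cD|\sqrt n}\rho\Big)+c\,\frac{\log n}n,\label{eq:area}
\end{equation}
where $c$ and the threshold on $n$ depend only on $P$, $d$ and $\cD$. If $K=K_n=o(\sqrt n/\log n)$, then
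\begin{equation}
\sup_{\bW}A_K(n,\bW)=(1+o(1))\,\frac{\rho\,\gamma_K(n)}{\sqrt n}.\label{eq:sup}
\end{equation}
If instead $\rho=0$, then $A_K(n,\bW)\le c\log n/n$ for every channel, every $K$ and large $n$.
\end{theorem}

An arbitrary error function can have jumps, at which a small rounding of the rate is expensive. Its total increase is at most one, however, and integration over $D$ lets us use this fact.

\begin{IEEEproof}
{\em Upper bound}: Fix levels with $t_K\le a_n$, and write
\[
r_\pm(D,g)=R(D)\pm c_0\eta_n+\sigma(D)g/\sqrt n.
\]
By Theorem~\ref{thm:main}, $\epsilon_K(n,D)-\epsilon_\infty(n,D)$ is at most
\begin{equation}
\E\big[e_n(r_+(D,\up G))-e_n(r_-(D,G));\,-a_n\le G\le t_K\big]+Q(t_K)+O(1/n).\label{eq:diff}
\end{equation}

Fix $-a_n\le g\le g'\le a_n$. For $y\in(0,1)$ let $\beta(y)=\inf\{r:e_n(r)>y\}$. If $e_n(r_1)\le y<e_n(r_2)$, then $r_1\le\beta(y)\le r_2$. Hence
\begin{equation}
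\int_{\cD}[e_n(r_+(D,g'))-e_n(r_-(D,g))]\,dD\le\int_0^1|\cD_y|\,dy,\label{eq:layer}
\end{equation}
where $|\cD_y|$ is the Lebesgue measure of
\[
\cD_y=\{D\in\cD:r_-(D,g)\le\beta(y)\le r_+(D,g')\}.
\]

Take $D_1<D_2$ in $\cD_y$. Convexity of $R$ and the inequality $r_-(D_1,g)\le r_+(D_2,g')$ give
\[
\lambda(D_2)(D_2-D_1)\le R(D_1)-R(D_2)\le2c_0\eta_n+\frac{\sigma(D_2)g'-\sigma(D_1)g}{\sqrt n}.
\]
This shows first that $D_2-D_1=O(\sqrt{\eta_n})$. By Lemma~\ref{lem:lip} we may then replace $\sigma(D_1)$ by $\sigma(D_2)$ at a cost of $O(\eta_n)$. It follows that
\[
|\cD_y|\le\rho\,(g'-g)/\sqrt n+O(\eta_n).
\]
Integrating \eqref{eq:diff} and using \eqref{eq:layer}, we obtain
\[
A_K(n,\bW)\le\rho\,\mu(t)/\sqrt n+|\cD|\,Q(t_K)+O(\eta_n).
\]
Minimizing over $t$, with clipping, proves \eqref{eq:area}. When $\rho=0$, take $t_K=a_n$.

If $K=o(\sqrt n/\log n)$, Lemma~\ref{lem:gamma} gives $\eta_n=o(\gamma_K(n)/\sqrt n)$. The same lemma then turns \eqref{eq:area} into the upper bound in \eqref{eq:sup}.

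{\em Lower bound}: Fix $0<\delta<\rho$, and an interval $\cD'\subset\cD$ of positive length on which $\sigma/\lambda\ge\rho-\delta$. Take the family \eqref{eq:sym} with $\log m>\max_{\cD}R$. The uniform input is optimal in every state, and capacity is a smooth bijection from $(0,1)$ to $(0,\log m)$ with positive derivative. We can thus choose the law of $S$ so that the capacity has a smooth density $F'$ supported in $R(\cD')$.

For each $D$ with $F'(R(D))>0$, Theorem~\ref{thm:smooth}, \eqref{eq:epsreg} and Lemma~\ref{lem:gamma} give
\[
\frac{\sqrt n}{\gamma_K(n)}[\epsilon_K(n,D)-\epsilon_\infty(n,D)]\to F'(R(D))\,\sigma(D).
\]
The left side is nonnegative for all $D$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\frac{\sqrt n\,A_K(n,\bW)}{\gamma_K(n)}\ge(\rho-\delta)\int_{\cD'}F'(R(D))\lambda(D)\,dD=\rho-\delta.
\]
Since $\delta$ is arbitrary, \eqref{eq:sup} follows.
\end{IEEEproof}

\subsection{Example: A Biased Binary Source over a Composite Binary Symmetric Channel}

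Take a Bernoulli$(p)$ source with $0<p<1/2$ and Hamming distortion, and let $h$ be the binary entropy function. For $0<D<p$,
\[
R(D)=h(p)-h(D),\qquad\lambda(D)=\log\frac{1-D}D,\qquad\sigma=\sqrt{p(1-p)}\,\log\frac{1-p}p.
\]
Let the crossover probability $\alpha$ have a smooth density with compact support in $(0,1/2)$. Suppose that $\Pr\{\alpha>\alpha_q\}=q$, that the density is positive at $\alpha_q$, and that $C_q=\log2-h(\alpha_q)<h(p)$. Then $h(D_q)=h(p)-C_q$, and Theorems~\ref{thm:regular} and \ref{thm:smooth} give Table~\ref{tab:example}.

\begin{table}[htbp]
\caption{Distortion above the limit $D_q$, with $\theta=\sigma/\lambda(D_q)$}
\label{tab:example}
\centering
\begin{tabular}{l|l}
\hline
Interface & Leading term of $D_{q,K}(n)-D_q$\\
\hline
One rate & $\theta\sqrt{(\log n)/n}$\\
Two rates & $\theta\sqrt{(\log\log n)/n}$\\
Three rates & $\theta\sqrt{(\log\log\log n)/n}$\\
$\log^*n+N$ rates, $1\ll N\ll\sqrt n/\log n$ & $\theta\sqrt{2\pi}/(N\sqrt n)$\\
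Joint coding & $O((\log n)/n)$\\
\hline
\end{tabular}
\end{table}

For $p=1/2$ the dispersion vanishes. By Theorem~\ref{thm:worst}, one rate then suffices for an average loss of $O(\log n/n)$ on every channel.

\section{Conclusions}
\label{sec:con}

For finite-alphabet memoryless sources at interior distortion levels, we gave a finite-blocklength separation theorem under the distortion versus outage metric that holds uniformly over all channels. On regular channels, with positive source dispersion, separate and joint coding reach their common limit at different speeds. The excess distortion has order $\sqrt{\log n/n}$ for classical separation and is $O(\log n/n)$ for joint coding. Each extra rate at the interface applies one more logarithm inside the square root, until about $\log^*n$ rates are in use. Averaged over the outage level, smooth composite channels are asymptotically the worst case for separation when $K=o(\sqrt n/\log n)$.

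We have not determined the coefficient of the $\log n/n$ term, nor a closed form for $\Gamma_K$ when $K-\log^*n$ stays bounded. Sources with memory or continuous alphabets are not covered, so the lossless result of \cite{LGE} for stationary ergodic sources is not refined here.

\appendices

\section{Source Estimates}
\label{app:source}

\subsection{Proof of Lemma~\ref{lem:lip}}

On $\cD$ the slope $\lambda$ is bounded above and away from zero, and $|\jmath_D|\le\lambda(D)\max d$. Let $(V,\hat V)$ have law $P\times\pi_D$. Let $\bar d(v)$ and $\omega(v)$ be the conditional mean and variance of $d=d(V,\hat V)$ given $V=v$. By \eqref{eq:test}, the relative entropy of $\pi_D(\cdot|v)$ with respect to $\nu_D$ equals
\[
\log\E\big[e^{\lambda(D)(d-\bar d(v))}\,\big|\,V=v\big]\le c\,\omega(v).
\]
Its average over $V$ is $R(D)$, which is bounded away from zero on $\cD$. So
\begin{equation}
\E\,\omega(V)\ge1/c\quad\text{uniformly on }\cD.\label{eq:var}
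\end{equation}

Take $D'\in\cD$ with any optimal test channel, write $\lambda=\lambda(D)$ and $\lambda'=\lambda(D')$, and put
\[
Y=\jmath_D(V)-\jmath_{D'}(V)+\lambda(D-d)-\lambda'(D'-d).
\]
Equations \eqref{eq:test} and \eqref{eq:dual} give $\E e^{-Y}\le1$. By convexity of $R$,
\[
\E Y=R(D)-R(D')-\lambda'(D'-D)\le(\lambda-\lambda')(D'-D).
\]
Since $Y$ is uniformly bounded, $Y^2\le c(e^{-Y}-1+Y)$. Therefore
\[
(\lambda-\lambda')^2\,\E\,\omega(V)=\E\Var(Y|V)\le\E Y^2\le c\,|\lambda-\lambda'|\,|D-D'|.
\]
With \eqref{eq:var}, this gives $|\lambda-\lambda'|\le c|D-D'|$, and then $\E Y^2\le c(D-D')^2$. It follows that
\[
\E[(\jmath_D(V)-\jmath_{D'}(V))^2]\le c(D-D')^2.
\]
Thus $\sigma$ is Lipschitz. The case $D'=D$ shows that $\jmath_D$ is unique.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:source}}

The bound $|J|\le cn$ holds because $\jmath_D$ is uniformly bounded.

(a) On the first event, $\exp\{J-x+n\lambda(D)[D-d(V^n,\hat v^n)]\}\ge1$. By \eqref{eq:dual}, this variable has mean at most $e^{-x}$. For the second bound, take $x=nR(D)/2$ and apply Hoeffding's inequality to $\Pr\{J<x\}$.

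(b) By \eqref{eq:var} and Hoeffding's inequality, with probability at least $1-1/n$ the source sequence satisfies
\[
\Big|\sum_i\bar d(v_i)-nD\Big|\le c\sqrt{n\log n},\qquad\sum_i\omega(v_i)\ge n/c.
\]
Fix such a sequence. Draw the $\hat V_i$ independently from
\[
\pi^{(\theta)}(\hat v|v_i)=\pi_D(\hat v|v_i)e^{-\theta d(v_i,\hat v)}/z_\theta(v_i),
\]
where $z_\theta$ normalizes, and let $\Sigma=\sum_id(v_i,\hat V_i)$. For $|\theta|\le1$ we have $\pi^{(\theta)}\ge\pi_D/c$, so $\Var\Sigma\ge n/c$. The derivative of $\E\Sigma$ in $\theta$ is $-\Var\Sigma$. Hence some $\theta=O(\sqrt{\eta_n})$ gives $\E\Sigma=nD$.

The summands are bounded and the variance has order $n$. By the Berry--Esseen theorem, there is a constant $b$ such that $\{nD-b\le\Sigma\le nD\}$ has probability at least $n^{-1/2}$. Jensen's inequality gives $\log z_\theta(v)\ge-\theta\bar d(v)$. So on that event, by \eqref{eq:test},
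\[
\sum_i\log\frac{\pi^{(\theta)}(\hat V_i|v_i)}{\nu_D(\hat V_i)}\le J+\lambda(D)b+|\theta|\,\Big|\Sigma-\sum_i\bar d(v_i)\Big|\le J+c\log n.
\]
The $\nu_D^n$-probability of the event is therefore at least $n^{-c-1/2}e^{-J}$.

(c) We use Sakhanenko's theorem \cite{Sakh}. Let $\xi_1,\dots,\xi_n$ be independent with zero mean and total variance $B^2$. Suppose that, for some $\alpha>0$, $\alpha\E[|\xi_i|^3e^{\alpha|\xi_i|}]\le\E\xi_i^2$ for all $i$. Then their sum can be coupled with a standard normal $G$ so that
\[
\E\exp\Big\{A\alpha\Big|\sum_i\xi_i-BG\Big|\Big\}\le1+\alpha B,
\]
where $A>0$ is an absolute constant. If $|\xi_i|\le b$, we may take $\alpha=1/(2b)$. Markov's inequality then gives, for $n\ge2$ and an absolute constant $A'$,
\begin{equation}
\Pr\Big\{\Big|\sum_i\xi_i-BG\Big|>A'b\log n\Big\}\le\frac1n.\label{eq:couple}
\end{equation}
Apply this with $\xi_i=\jmath_D(V_i)-R(D)$, and generate $G$ from its conditional law given $J$.\hfill$\blacksquare$

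\section{Proof of Lemma~\ref{lem:gamma}}
\label{app:gamma}

Set $t_{K+1}=T$ and $\Lambda=\Lambda(t,T)$. We start with three elementary bounds. If $t_j\ge0$, then
\begin{equation}
\Lambda\le\E[\up G-G;\,G\le t_j]+\sum_{k=j}^Kt_{k+1}e^{-t_k^2/2}.\label{eq:upper}
\end{equation}
For any levels, $\Lambda\ge\E(t_1-G)^+\ge t_1$. Finally, for $1\le k\le K$, $\delta>0$ and $x\ge\max\{t_k,0\}$,
\begin{equation}
t_{k+1}\le x+\delta+3\delta^{-1}\Lambda\,e^{(x+\delta)^2/2}.\label{eq:gap}
\end{equation}
Indeed, if $t_{k+1}>x+\delta$, every $G\in(x,x+\delta]$ costs at least $t_{k+1}-x-\delta$, and this interval has probability at least $\delta\varphi(x+\delta)$.

{\em The case $N\to-\infty$}: Let $\ell_i=\log^{(i)}n$, with $\ell_0=n$. Then $\ell_K\to\infty$, and $\ell_{i-1}=e^{\ell_i}\ge2\ell_i$ for $1\le i\le K$. Fix $\delta>0$ and take $t_k=\sqrt{\ell_{K+1-k}}+\delta$. By \eqref{eq:upper} with $j=1$,
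\[
\Lambda\le t_1+o(1)+O\Big(\sum_{i=1}^Ke^{-\delta\sqrt{\ell_i}}\Big)=\sqrt{\ell_K}+\delta+o(1).
\]

Conversely, suppose that $\Lambda\le\sqrt{\ell_K}-2\delta$ for some levels and infinitely many $n$. Then $t_1\le\sqrt{\ell_K}-2\delta$. If $t_k\le\sqrt\ell-2\delta$ with $\ell=\ell_{K+1-k}$, then \eqref{eq:gap} gives
\[
t_{k+1}\le\sqrt\ell+3\delta^{-1}\sqrt\ell\,e^{(\sqrt\ell-\delta)^2/2}=o(e^{\ell/2})=o\big(\sqrt{\ell_{K-k}}\big).
\]
The estimate is uniform in $k$, because $\ell\ge\ell_K\to\infty$. So the induction continues up to $k=K$, where it gives the contradiction $T=o(\sqrt n)$. Since $\delta$ is arbitrary, $\Gamma_K(T)=\sqrt{\ell_K}+o(1)$.

{\em Upper bound for bounded $N$}: Suppose $N\ge-N_0$ for a fixed integer $N_0\ge0$. Take $t_1=\exp^{(N_0)}(1)$ and $t_{k+1}=e^{t_k}$ for $k<K$. Then $e^{t_K}\ge\exp^{(\log^*n)}(1)\ge n\ge T$ for large $n$. Consecutive levels differ by at least one, so \eqref{eq:upper} gives
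\[
\Lambda\le t_1+1+\sum_ke^{t_k-t_k^2/2}=O(1).
\]

{\em Upper bound for $N\to\infty$}: Let $w$ be the normal density with mean $0$ and variance $2$, so that $\varphi=2\sqrt{2\pi}\,w^2$. If $\zeta$ is the ratio of the maximum to the minimum of $w$ on $[a,b]$, then
\begin{equation}
\zeta^{-2}\le\frac{\int_a^b(b-x)\varphi(x)\,dx}{\sqrt{2\pi}\,\big(\int_a^bw\big)^2}\le\zeta^2.\label{eq:cell}
\end{equation}
Choose $t_1,\dots,t_N$ to cut the line into $N+1$ cells of equal $w$-mass, and put $t_{k+1}=e^{t_k}$ for $N\le k<K$. Again $e^{t_K}\ge n\ge T$. We have $t_1=-t_N$ and $t_N^2\sim4\log N$. Hence the sum in \eqref{eq:upper} with $j=N$ is at most $N^{-2+o(1)}$. The same bound holds for the cost $\E(t_1-G)^+\le\varphi(t_N)$ of the leftmost cell.

Consider a bounded cell whose endpoint farther from the origin has $w$-tail mass $i/(N+1)$. The normal hazard rate is increasing, so this cell has $\zeta\le(i+1)/i$. Each $i\ge1$ occurs at most twice. By \eqref{eq:cell}, the $N-1$ bounded cells together cost at most $\sqrt{2\pi}\,(N+O(\log N))/(N+1)^2$. Thus $\Gamma_K(T)\le(1+o(1))\sqrt{2\pi}/N$.

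{\em Lower bound in the last two cases}: It suffices to consider levels with $\Lambda\le1$. Fix $B\ge4$. Then $t_1\le B$, and $t_K>B$ for large $n$ because $TQ(t_K)\le1$. Let $j$ be the number of levels not exceeding $B$, and put $y_k=\max\{t_k,B\}$. By \eqref{eq:gap} with $\delta=1$,
\[
2y_{k+1}^2\le32\,e^{(y_k+1)^2}\le e^{2y_k^2}.
\]
Iterating from $k=j$ gives $2T^2\le\exp^{(K+1-j)}(2B^2)$. Since $\log^*(2T^2)\ge\log^*n-1$ for large $n$, we conclude that
\[
j\le N+2+\log^*(2B^2).
\]

Cut $[-B,B]$ at the levels and at a fixed grid of mesh at most $B^{-2}$. This produces at most $N+c_B$ intervals, where $c_B$ depends only on $B$. On each such interval $(a,b]$, we have $\up G\ge b$ and $\zeta^2\le e^{1/B}$. By \eqref{eq:cell} and the Cauchy--Schwarz inequality,
\[
\Lambda\ge\frac{\sqrt{2\pi}\,e^{-1/B}}{N+c_B}\Big(\int_{-B}^Bw\Big)^2.
\]
For bounded $N$ this is bounded away from zero. For $N\to\infty$, letting $n\to\infty$ and then $B\to\infty$ gives the constant $\sqrt{2\pi}$.

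{\em Equivalence with $\gamma_K(n)$}: By passing to subsequences, we may assume that one of the three cases holds. Only bounded $N$ needs an argument. Let $T'\le T$ both have order $\sqrt n$, so that $\Gamma_K(T')\le\Gamma_K(T)$. Take levels within $o(1)$ of optimal for $T'$. Their cost is bounded, so $t_K\to\infty$.

Raise all the levels by a fixed $\delta>0$. This increases $\mu(t)$ by at most $\delta$, and multiplies $Q(t_K)$ by at most $e^{-\delta t_K}$, which is eventually below $T'/T$. Hence $\Gamma_K(T)\le\Gamma_K(T')+\delta+o(1)$. Both quantities are bounded away from zero and $\delta$ is arbitrary, so their ratio tends to one.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}

Here $r$ ranges over a compact subinterval of $(0,\infty)$, and constants may depend on this interval and on the channel. Let $\mathcal X$ be the input alphabet. For an input $x^n$ of type $p$, put
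\[
\imath_p=\sum_{i=1}^n\log\frac{W_S(Y_i|x_i)}{(pW_S)(Y_i)}.
\]
Its law depends on $x^n$ only through $p$. Let $H_n(r)$ be the minimum of $\Pr\{\imath_p\le nr\}$ over types $p$. The usual threshold arguments give
\begin{equation}
H_n(r-c\eta_n)-1/n\le e_n(r)\le H_n(r+c\eta_n)+1/n.\label{eq:spectrum}
\end{equation}

For the upper bound, draw codewords uniformly from a type class, and decode to the unique codeword whose statistic exceeds $nr+c\log n$. Given $S=s$, the output law is at most $(n+1)^{|\mathcal X|}(pW_s)^n$. So some wrong codeword passes the test with probability at most $(n+1)^{|\mathcal X|}n^{-c}$.

For the lower bound, take any code, and consider the event that decoding is correct while the statistic of the transmitted codeword is at most $nr-c\log n$. The decoding sets are disjoint in each state. A change of measure to $(pW_s)^n$ shows that the codewords of type $p$ contribute at most $n^{-c}$ to this event. There are at most $(n+1)^{|\mathcal X|}$ types, so \eqref{eq:spectrum} holds for large $c$.

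Given $S=s$, the statistic $\imath_p$ is a sum of independent, uniformly bounded terms. Its mean is $nI(p,W_s)$ and its variance is $nB^2(p,s)$, where
\[
B^2(p,s)=\sum_xp(x)\Var_{Y\sim W_s(\cdot|x)}\log\frac{W_s(Y|x)}{(pW_s)(Y)}.
\]
Define
\[
F_p(r,z)=\Pr\{I(p,W_S)+zB(p,S)\le r\}.
\]
Apply \eqref{eq:couple} conditionally on $S$. It shows that \eqref{eq:spectrum} remains true, with a larger $c$ and with $2/n$ in place of $1/n$, when $H_n(r)$ is replaced by the minimum over types of $\E F_p(r,G/\sqrt n)$.

We claim that $F_p(r,z)$ is smooth in $(p,r,z)$ for small $|z|$. Positivity of $W_s$ makes $I$ and $B^2$ smooth in $(p,s)$, including at the boundary of the simplex. If $B(p,s)=0$, then $W_s(y|x)/(pW_s)(y)$ is constant in $y$ for each $x$ in the support of $p$. That constant must be one, so $I(p,W_s)=0$. Thus $B$ is smooth wherever $I>0$.

Now fix $(p_0,r_0)$ with $r_0>0$. Cover the support of $S$ by finitely many small open sets, each of one of two kinds for all $(p,r,z)$ near $(p_0,r_0,0)$. On sets of the first kind, $I+zB-r$ has constant sign. On sets of the second kind, $I+zB$ is smooth and can replace one coordinate of $s$, by the gradient condition and the inverse function theorem. A partition of unity and this change of variables show that $F_p(r,z)$ is smooth near $(p_0,r_0,0)$. By compactness, its first and second derivatives are uniformly bounded for small $|z|$.

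Taylor expansion in $z$, the symmetry of $G$ and its tail bound give
\[
\E F_p(r,G/\sqrt n)=F_p(r,0)+O(1/n).
\]
Every input distribution is within $O(1/n)$ of a type. With $F(r)=\min_pF_p(r,0)$, the minimum now being over all input distributions, we conclude that
\begin{equation}
e_n(r)=F(r)+O(\eta_n)\quad\text{uniformly on compact subsets of }(0,\infty).\label{eq:zero}
\end{equation}

The function $F$ is nondecreasing and locally Lipschitz. It equals one for $r\ge\log|\mathcal X|$. It tends to zero as $r\downarrow0$, because the uniform input has positive mutual information almost surely. On each compact interval, $F(r)-cr^2$ is a minimum of concave functions and hence is concave. So $F$ has a second-order Taylor expansion at almost every $r$.

A locally Lipschitz monotone function maps null sets, and the set where its derivative is zero, to null sets. Almost every $q\in(0,1)$ therefore equals $F(C)$ at a point $C$ where this expansion exists and $F'(C)>0$. By \eqref{eq:zero}, the channel is regular at every such $q$.

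Finally, if $p^*$ achieves capacity in every state, then $F=F_{p^*}(\cdot,0)$ is the distribution function of the capacity and is smooth on $(0,\infty)$. The expansion then exists at every $C>0$, which proves the second assertion.\hfill$\blacksquare$

\end{document}
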